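# HOW MANY POOLED TESTS DOES A DIAGNOSIS TAKE: THE ENTROPY BOUND IS ATTAINED AT EVERY SUFFICIENTLY SMALL FAULT RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chokr and Kreinovich showed that the number of yes-no questions per event needed to complete a Dempster-Shafer knowledge tends to its maximum entropy. They allowed arbitrary questions. In technical diagnosis, one of their examples, the natural experiment is much weaker: a pooled test only tells whether a chosen group of components contains a faulty one.

We prove that there is an absolute constant $p_0>0$ such that, at every fixed fault rate $p\le p_0$, adaptive error-free pooled tests are asymptotically as good as arbitrary questions. A deterministic strategy finds any set of at most $pN$ faults among $N$ components with $Nh(p)+o(N)$ tests, where $h$ is the binary entropy. This determines the rate of adaptive group testing in the linear regime for these $p$, both in the worst case and on average. Pooled tests also attain the Chokr-Kreinovich bound whenever the maximum entropy distribution gives the faults total probability at most $p_0$. The constant $p_0$ that we obtain is extremely small.

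*Keywords:* complexity of knowledge acquisition, Dempster-Shafer formalism, adaptive group testing.

## 1. SHORT INTRODUCTION TO THE PROBLEM

**Missing knowledge can be counted in questions.** Chokr and Kreinovich (1994) measure the incompleteness of a knowledge base by the number of binary questions needed to complete it. The questions may be put to an expert or settled by experiment. Multiplied by the price of one question, this number is meant to predict the cost of acquisition. For a long series of similar events, they proved that the number of questions per event tends to the largest entropy of a distribution consistent with the knowledge.

**Not every question is an experiment.** Their strategy numbers all consistent results and asks for the binary digits of the true number. Such a question depends on all the events in a complicated way, and one cannot expect an experiment to answer it.

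Consider their example of a system with rarely failing components. Here we may be able to switch on a group of components and see whether it works. The answer only says whether the group contains at least one fault. Is the entropy still the true cost of diagnosis if these are the only experiments?

**What we prove.** It is, provided that the fault rate is below an absolute constant. The rate stays fixed as the system grows, and the loss per component tends to zero, even in the worst case.

**The plan of the paper** is the following. Section 2 recalls earlier results on pooled tests and states the main theorem. Section 3 applies it to Dempster-Shafer knowledge. Section 4 explains the difficulty and the method. Section 5 treats probabilistic knowledge. Section 6 contains the proofs.

## 2. THE COUNTING BOUND REVISITED

**Denotations.** We write $\log$ for $\log_2$, and $h(p)=-p\log p-(1-p)\log(1-p)$. Components of the system will be called *items*.

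**Definitions.** Each of $N$ items is either *good* or *faulty*. A *pooled test* of a set $T$ of items is *positive* if $T$ contains a faulty item, and *negative* otherwise. A *strategy* chooses each pool from the previous answers, and must determine all items without error. By $M(k,N)$ we denote the least worst-case number of tests when at most $k$ items are faulty.

**What was known.** Pooled testing, or *group testing*, goes back to Dorfman (1943). Counting the possible answers gives $M(k,N)\ge\log\binom Nk$. Similarly, independent faults of probability $p$ require at least $Nh(p)$ tests on average. Strategies have been compared with this bound since Sobel and Groll (1959).

When the number $k$ of faults is known, the method of Hwang (1972) exceeds the counting bound by at most $k$ tests. This is a lower-order term for $k=o(N)$, but not in the *linear regime* $k\approx pN$. The closest earlier results for that regime are these:

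- Allemann (2013) reduced the excess to $0.187k+O(\log k)$ for $N/k\ge38$.
- Zaman and Pippenger (2016) analyzed the best nested strategies for independent faults. For small $p$, these lose about $0.03$ tests per fault.
- Aldridge (2019) obtained, for all $p\le1/2$, more than $0.9$ bits per test in the worst case and more than $0.95$ in the probabilistic setting.

See Aldridge, Johnson and Scarlett (2019) for a survey. As far as we know, every earlier upper bound at a fixed $0<p<1/2$ exceeds $Nh(p)$ by a positive multiple of $N$. Other restrictions on questions were studied by Dagan et al. (2017) and, without adaptivity, by Mazumdar and Pal (2019).

### Formulation of the main result.

**MAIN THEOREM.** *There is an absolute constant $p_0>0$ with the following property. For every $p\in(0,p_0]$ and $\varepsilon>0$ there is a constant $C$ such that, for every $N$, some deterministic strategy uses at most*
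$$k\log\frac1p+(N-k)\log\frac1{1-p}+\varepsilon N+C$$
*pooled tests whenever exactly $k$ items are faulty. The same strategy works for all $k$.*

**COROLLARY.** *Uniformly in $k\le p_0N$, we have $M(k,N)=\log\binom Nk+o(N)$. In particular, $M(\lfloor pN\rfloor,N)/N\to h(p)$ for every fixed $p\in(0,p_0]$.*

*Comments.* 1. Some restriction on $p$ is necessary. Ungar (1960) proved that for independent faults with $p>(3-\sqrt5)/2$, testing the items one by one is optimal on average.

2\. Our $p_0$ is far below the rates met in practice. It does not cover the value $0.01$ used as an illustration by Chokr and Kreinovich. We also give no estimate of $C$.

## 3. DEMPSTER-SHAFER KNOWLEDGE ABOUT FAULTS

**Several kinds of faults.** Now let each item have an outcome in $W=\{1,\dots,n\}$. The outcome $n$ means "good", and the others are kinds of faults. A pooled test specifies a set $T$ and a kind $j<n$, and tells whether some item of $T$ has outcome $j$.

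**Definitions** (following Chokr and Kreinovich, 1994). A *DS knowledge* is a finite list of nonempty sets $E_i\subseteq W$ with masses $m_i\ge0$ whose sum is 1. Fix a tolerance $\kappa>0$. A result $(r_1,\dots,r_N)\in W^N$ is *consistent* if the items can be divided into classes $H_i$ such that $r_l\in E_i$ for $l\in H_i$, and
$$\bigl||H_i|-Nm_i\bigr|\le\kappa\sqrt{m_i(1-m_i)N}.$$

A distribution $f$ on $W$ is *consistent* if $f_j=\sum_i z_{ij}$ for some $z_{ij}\ge0$ with $\sum_jz_{ij}=m_i$ and $z_{ij}=0$ for $j\notin E_i$. Let $\pi$ be the consistent distribution of largest entropy, and let $S$ be its entropy.

Let $Q(N)$ be the least number of arbitrary binary questions that suffices to identify every consistent result. Let $Q_{\rm pool}(N)$ be the corresponding number of pooled tests. Chokr and Kreinovich proved that $Q(N)/N\to S$.

**THEOREM 1.** *If a DS knowledge satisfies $\pi_n\ge1-p_0$, then $Q_{\rm pool}(N)/N\to S$.*

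*Comment.* The condition holds, for example, if the statement "the item is good" has mass at least $1-p_0$. The other statements may then be arbitrary.

## 4. HALVING CAN GET STUCK, BUT THIS CAN BE AVOIDED

**Example.** For independent faults, the entropy bound can be attained only if almost all tests have two nearly equally likely answers. Suppose that all we know about two items is that at least one is faulty. Each is then faulty with probability $1/(2-p)>1/2$, so any pool containing either of them is unbalanced. Repeated halving of a positive pool typically ends at such a pair.

There is a second difficulty. A pool of $m$ untested items is negative with probability $(1-p)^m$, which in general cannot be made equal to $1/2$. Both losses are small, but they recur a number of times proportional to $N$.

**How we proceed.** We keep a stock of unfinished searches, and let one test involve several of them. Each kind of unfinished search gets a price that depends on how many copies are in stock. We perform a test only if both answers lower the total price by slightly more than one.

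If this rule could get stuck however many kinds we allow, the prices would give, in the limit, a subset of the plane with three simple properties. We call it an *obstruction*. The rest of the proof shows that no such set can obstruct a small fault rate.

**Where the ideas come from.** Mixing untested items into a partly resolved pool is an old device, and overlapping tests are used by Allemann (2013). Deriving prices from a quadratic potential is the method of Blackwell (1956) and of queue control (Tassiulas and Ephremides, 1992; Neely, 2010). Property (O3) below is a one-sided relative of the fundamental equation of information (Aczél and Daróczy, 1975).

## 5. PROBABILISTIC KNOWLEDGE

**Definitions.** A *probabilistic knowledge* prescribes the probabilities $P_i$ of finitely many sets $E_i\subseteq W$. A distribution is *consistent* if it has these probabilities. We assume that one exists. A result is *consistent* if, for every $i$, the number of outcomes in $E_i$ differs from $NP_i$ by at most $\kappa\sqrt{P_i(1-P_i)N}$. Define $\pi$, $S$, $Q$ and $Q_{\rm pool}$ as before. Here too $Q(N)/N\to S$ (Chokr and Kreinovich, 1994, Section 5).

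**THEOREM 2.** *If a probabilistic knowledge satisfies $\pi_n\ge1-p_0$, then $Q_{\rm pool}(N)/N\to S$.*

Our last result concerns the model of Sobel and Groll.

**THEOREM 3.** *Let the items be faulty independently with a fixed probability $p\in(0,p_0]$. Then the least expected number of pooled tests is $Nh(p)+o(N)$. This remains true if each pool may contain at most $d$ items, where $d$ is the largest integer with $(1-p)^d\ge1/2$.*

## 6. PROOFS

**Definition.** An *obstruction* is a relatively closed set $\mathcal K\subseteq(0,\infty)^2$ with the following properties.

- **(O1)** Increasing the coordinates of a point of $\mathcal K$ gives a point of $\mathcal K$.
- **(O2)** No point of $\mathcal K$ has both coordinates less than $1/2$.
- **(O3)** If $(\alpha_1,\beta_1),(\alpha_2,\beta_2)\in\mathcal K$ and $a>0$, then $\mathcal K$ contains at least one of the points
$$(a,\ \beta_1\beta_2),\qquad(\alpha_1/a,\ \beta_1\alpha_2/a).$$

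We call these two points the *union point* and the *split point*. The split point depends on the order of the two given points.

**LEMMA 1.** *Let $0<\alpha_0,\beta_0<1$, and suppose that no obstruction contains $(\alpha_0,\beta_0)$. Then there is a constant $C$ such that, for every $N$, some deterministic strategy uses at most*
$$k\log(1/\alpha_0)+(N-k)\log(1/\beta_0)+C$$
*tests, where $k$ is the actual number of faulty items.*

**LEMMA 2.** *There is an absolute constant $p_0>0$ such that no obstruction contains a point $(p,\beta_0)$ with $p\le p_0$ and $p+\beta_0<1$.*

The Main Theorem follows by taking $\alpha_0=p$ and $\beta_0=(1-p)2^{-\varepsilon}$.

### Proof of Lemma 1.

**Records and clusters.** A *record* lists the items known to be good, the items known to be faulty, and a family of *clauses* on the remaining, *open*, items. A clause is a set known to contain a fault.

We test only open items. A positive answer adds the pool as a clause. A negative answer marks its items good and removes them from all clauses. In both cases we then delete every clause that properly contains another one, and replace every one-item clause by marking that item faulty. Thus clauses have at least two items, and none contains another.

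A *cluster* is a connected part of the hypergraph formed by the open items and the clauses. An open item that lies in no clause is a cluster of size 1, and is called *fresh*.

A *trial* $(\sigma,T)$ consists of a nonempty disjoint union $\sigma$ of clusters and a set $T$ of its items that meets every cluster and contains no clause. Its *size* is the number of items in $\sigma$. Let $\sigma^+$ and $\sigma^-$ be the records on these items after a positive and a negative test of $T$.

**Prices.** Fix an integer $L\ge2$. There are finitely many isomorphism types $\tau$ of clusters with $2\le|\tau|\le L$ items. A *stock* is a vector $(n_\tau)$ of nonnegative integers indexed by these types. Given a stock, put
$$w(\tau)=\frac{n_\tau}{L^3}-L|\tau|^2 .$$
A fresh item has price $0$, a known faulty item has price $\log\alpha_0$, and a known good item has price $\log\beta_0$. The price $w$ of a record is the sum of the prices of its clusters and known items.

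The *pair* of a trial of size at most $L$ is
$$(\alpha,\beta)=\bigl(2^{w(\sigma^+)-w(\sigma)},\ 2^{w(\sigma^-)-w(\sigma)}\bigr).$$
Such a trial is *available* if each of its clusters is fresh or has a type with $n_\tau\ge L$. It is *cheap* if $\alpha,\beta\le2^{-1-1/L}$.

**First case: for some $L$, every stock has a cheap available trial.** Let $n_\tau$ count the clusters of type $\tau$ in our current record. As long as at least $L$ items are fresh, we choose a cheap available trial and carry it out. There are enough clusters for this, and no cluster ever has more than $L$ items.

Let $f$ and $g$ be the numbers of known faulty and known good items, and put
$$\Psi=\sum_\tau\Bigl(\frac{n_\tau^2}{2L^3}-L|\tau|^2n_\tau\Bigr)+f\log\alpha_0+g\log\beta_0 .$$
Initially $\Psi=0$. A trial removes at most $L/2$ clusters of size at least 2, and creates at most $L/2$. So the changes $\delta_\tau$ of the stock satisfy $\sum|\delta_\tau|\le L$. With the prices that held before the trial, the change of $\Psi$ is
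$$w(\sigma^\pm)-w(\sigma)+\sum_\tau\frac{\delta_\tau^2}{2L^3}\le-1-\frac1L+\frac1{2L}<-1 .$$
Since $f\le k$ and $g\le N-k$, after $t$ tests we have
$$t\le k\log\frac1{\alpha_0}+(N-k)\log\frac1{\beta_0}+\sum_\tau\Bigl(L^3n_\tau-\frac{n_\tau^2}{2L^3}\Bigr).$$
The last sum is bounded above, so the process stops. At that moment at most $L+L\sum n_\tau$ items are open, and we test them one by one. This proves the required bound with
$$C=L+\sum_\tau\max_{z\ge0}\Bigl((L^3+L)z-\frac{z^2}{2L^3}\Bigr).$$

**Second case: for every $L$, some stock has no cheap available trial.** We show that this is impossible, by constructing an obstruction that contains $(\alpha_0,\beta_0)$.

Fix such a stock for each $L$. Fix also a nonprincipal ultrafilter on the integers $L\ge2$. We say that a statement holds *for most $L$* if the set of $L$ for which it holds belongs to the ultrafilter.

Let $\mathcal K_0$ consist of the points $(\alpha,\beta)$ for which there is an integer $b$ such that, for most $L$, some available trial of size at most $b$ has a pair that is coordinatewise at most $(\alpha,\beta)$.

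Testing one fresh item shows that $(\alpha_0,\beta_0)\in\mathcal K_0$. Property (O1) is immediate. A point violating (O2) would give a cheap available trial for some large $L$, so (O2) holds as well.

To check (O3), take $(\alpha_1,\beta_1),(\alpha_2,\beta_2)\in\mathcal K_0$ and $a>0$. There is a $b$ such that, for most $L$, we have $L\ge2b$, we have $2^{1-2L}\le a$, and there are available trials $(\sigma_i,T_i)$, $i=1,2$, of size at most $b$ with pairs $(\alpha_i',\beta_i')\le(\alpha_i,\beta_i)$.

Take disjoint copies of these trials, and put $\sigma=\sigma_1\sqcup\sigma_2$ and $T=T_1\cup T_2$. Then $(\sigma,T)$ is an available trial of some size $m\le2b$. A negative answer gives $\sigma_1^-\sqcup\sigma_2^-$, so its pair has the form $(a',\beta_1'\beta_2')$. If $a'\le a$, this pair is at most the union point.

Suppose that $a'>a$. The set $T$ contains no old clause, lies in no old clause, and meets every cluster of $\sigma$. Hence $\rho=\sigma^+$ is a single cluster of size $m$. Since $\sigma$ has at least two clusters, the squares of their sizes add up to at most $m^2-2$. Therefore $w(\sigma)\ge-L(m^2-2)$. If $n_\rho<L$, then $w(\rho)\le1-Lm^2$, which gives $a'\le2^{1-2L}\le a$, a contradiction. So $n_\rho\ge L$, and $(\rho,T_1)$ is an available trial of size $m$.

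A positive answer to this trial makes the clause $T$ redundant and leaves $\sigma_1^+\sqcup\sigma_2$. A negative answer leaves $\sigma_1^-\sqcup\sigma_2^+$. Its pair is therefore
$$(\alpha_1'/a',\ \beta_1'\alpha_2'/a'),$$
which is at most the split point.

One of the two alternatives occurs for most $L$, so $\mathcal K_0$ satisfies (O3). All three properties pass to the closure of $\mathcal K_0$ in $(0,\infty)^2$; for (O3), take a subsequence along which the same alternative holds. This closure is an obstruction containing $(\alpha_0,\beta_0)$. Q.E.D.

### Proof of Lemma 2.

Put $\eta=10^{-4}$. Suppose that an obstruction $\mathcal K$ contains $(p,\beta_0)$, where $p\le\eta$ and $\beta_0<q:=1-p$. By (O1), $(p,q)\in\mathcal K$. We derive a contradiction when $p$ is below an absolute constant.

For $0<u<1$, let
$$R(u)=\inf\{r>0:\ (ru,1-u)\in\mathcal K\}.$$
For $r>0$, the point $(ru,1-u)$ belongs to $\mathcal K$ exactly when $r\ge R(u)$. By (O1), $uR(u)$ is nondecreasing, so $R$ is measurable.

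**A crude bound.** Let $(\alpha,\beta)\in\mathcal K$ with $\beta<1$. Apply (O3) to two copies of this point, with $a>2\alpha$. The split point is excluded by (O2). Letting $a\downarrow2\alpha$, we get $(2\alpha,\beta^2)\in\mathcal K$. Hence $(2^jp,q^{2^j})\in\mathcal K$ for all $j\ge0$.

Given $u\in[p,1/2]$, choose $j$ with $3u/2\le2^jp<3u$. Then $q^{2^j}\le e^{-3u/2}\le1-u$, so
$$R(u)\le3\qquad(p\le u\le1/2).\tag{1}$$

**Two measures of distance from the line $\alpha+\beta=1$.** The *deficit* of a point $(\alpha,\beta)$ is $1-\alpha-\beta$. Call the point *low* if it belongs to $\mathcal K$ and $\alpha\le0.49$. By (O2), low points have $\beta\ge1/2$. Let $\Delta$ be the supremum of the deficits of low points. Since $(p,\beta_0)$ is low, $0<\Delta\le1/2$.

Let $\Gamma$ be the least nonnegative number such that
$$(y+\Gamma,\ 1-y)\in\mathcal K\qquad\text{for all }y\in[\eta,1/2].$$
We call this point the *pad* with parameter $y$. By (1), $\Gamma\le1$. Put $E=\Delta+\Gamma$, so that $0<E\le3/2$.

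We shall prove that $\Delta\le1000\Gamma$ and, for small $p$, that $\Gamma\le E/5000$. These inequalities contradict $E>0$.

**Step 1: $\Delta\le1000\Gamma$.** We first describe two operations on a low point $(\alpha,\beta)$ with deficit $\delta>0$.

Let $\bar\beta=\max(\beta,0.5001)$. The point $(\alpha,\bar\beta)$ is low, and its deficit is at least $0.99\delta$. Indeed, if $\bar\beta\ne\beta$, this deficit is $0.4999-\alpha\ge0.99(0.5-\alpha)\ge0.99\delta$.

Put $y=1-1/(2\bar\beta)\in[\eta,1/2)$. Apply (O3), in either order, to $(\alpha,\bar\beta)$ and a pad with parameter slightly larger than $y$, taking $a$ slightly smaller than $1/2$. The union point is excluded by (O2). In the limit, the two orders give the following points of $\mathcal K$:

- **(I)** $(2\alpha,\ 2\bar\beta-1+2\bar\beta\Gamma)$, with deficit at least $1.98\delta-2\Gamma$;
- **(II)** $(2-1/\bar\beta+2\Gamma,\ \alpha/\bar\beta)$, with deficit at least $0.99\delta/\bar\beta-2\Gamma$.

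Now suppose that $\Delta>1000\Gamma$. Choose a low point $(\alpha,\beta)$ with deficit $\delta>\max(1000\Gamma,\Delta/1.2)$. Then $2\Gamma\le0.002\delta\le0.001$. Consequently, (I) gives a low point whenever its input has first coordinate at most $0.245$, and (II) gives a low point whenever its input has second coordinate at most $0.66$.

In each of the following four cases we find a low point with deficit at least $1.2\delta>\Delta$, which is impossible.

*Case 1: $\alpha\le0.245$.* Operation (I) gives deficit at least $1.97\delta$.

*Case 2: $\beta\le0.66$.* Operation (II) gives deficit at least $1.49\delta$.

*Case 3: $0.245<\alpha\le0.32$.* Put $y=\alpha/(1+\alpha)$, so that $(1-y)\alpha=y$. Apply (O3) to the pad with parameter $y$, followed by $(\alpha,\beta)$, with $a>2(y+\Gamma)$. The split point is excluded by (O2). In the limit,
$$\Bigl(\frac{2\alpha}{1+\alpha}+2\Gamma,\ \frac\beta{1+\alpha}\Bigr)\in\mathcal K .$$
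This point is low. Its deficit is $\delta/(1+\alpha)-2\Gamma\ge0.755\delta$, and its second coordinate is less than $0.755/1.245<0.61$. Applying (II) to it gives a low point with deficit at least
$$(0.99\cdot0.755/0.61-0.002)\,\delta>1.2\delta.$$

*Case 4: $\alpha>0.32$ and $\beta>0.66$.* Since $\delta>0$, we also have $\alpha<0.34$ and $\beta<0.68$. Apply (O3) to the pad $(0.21+\Gamma,0.79)$, followed by $(\alpha,\beta)$, with
$$a=0.21+\Gamma+0.79\alpha+\delta/4 .$$
The union point $(a,0.79\beta)$ has deficit $0.54\delta-\Gamma\ge\delta/2$. In particular, $0.46<a<1-0.79\beta<0.48$. The split point $((0.21+\Gamma)/a,\ 0.79\alpha/a)$ has deficit $\delta/(4a)\ge\delta/2$.

Both points have first coordinate below $0.49$. Both have second coordinate below $0.562$, because $0.79\beta<0.54$ and $0.79\alpha/(0.21+0.79\alpha)<0.562$. Apply (II) to one that belongs to $\mathcal K$. The result has first coordinate below $0.23$ and deficit at least $0.87\delta$. Then (I) gives a low point with deficit at least $1.7\delta$.

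This completes Step 1.

**Step 2: for an absolute constant $C_1$,**
$$R(u)\le e^{C_1E}\qquad(12p\le u\le24p).\tag{2}$$

If $E$ exceeds any fixed positive absolute constant, (2) follows from (1). We may therefore assume that $E\le1/100$, and we shall impose one more such bound below. All constants in $O(\cdot)$ in this step are absolute.

For $y\in[1/40,1/3]$, the definitions of $\Delta$ and $\Gamma$ give $y-\Delta\le yR(y)\le y+\Gamma$. Hence $|R(y)-1|\le40E$. So the function
$$\chi(s)=\ln R(p/s),\qquad3p\le s\le40p,$$
satisfies $|\chi|\le80E$.

For $s\in[3p,30p]$, put $x=p/s$ and $y=(x-p)/q$. Both numbers lie in $[1/40,1/3]$, and
$$q(1-y)=1-x,\qquad qy/x=1-s,\qquad p/y=\hat s:=\frac{qs}{1-s}.$$
Apply (O3) to $(p,q)$, followed by $(yR(y),1-y)$, with $a<xR(x)$. The union point $(a,1-x)$ is not in $\mathcal K$. Letting $a\uparrow xR(x)$, we obtain
$$P(s):=\bigl(se^{-\chi(s)},\ (1-s)e^{\psi(s)}\bigr)\in\mathcal K,\qquad\text{where }\psi(s)=\chi(\hat s)-\chi(s).$$

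At individual points we only know that $|\psi|\le160E$. On average, however, $\psi$ is much smaller. We have $\hat s-s=O(p^2)$ and $d\hat s/ds=q/(1-s)^2=1+O(p)$. Let $I\subseteq[3p,30p]$ be an interval. Changing variables in $\int_I\chi(\hat s)\,ds$ moves the endpoints by $O(p^2)$ and multiplies the integrand by $1+O(p)$. Since $|I|=O(p)$, it follows that
$$\int_I\psi(s)\,ds=O(p^2E).\tag{3}$$

Fix $v\in[12p,36p]$. For $s\in[v/4,v/3]$, put $t=t(s)=(v-s)/(1-s)$. Then $s,t\in[3p,30p]$, $(1-s)(1-t)=1-v$, and $dt/ds=-1+O(p)$. By (3) and another change of variables,
$$\int_{v/4}^{v/3}\bigl(\psi(s)+\psi(t(s))\bigr)\,ds=O(p^2E).$$
The interval of integration has length at least $p$. So, for an absolute constant $c>0$, we can choose $s$ with
$$\psi(s)+\psi(t)\le cpE.$$

Apply (O3) to $P(s)$, followed by $P(t)$, with $a=ve^{242E}$. Since $(1-s)t=v-s$, the bounds on $\chi$ and $\psi$ show that the split point is coordinatewise at most $e^{-2E}(s/v,\ 1-s/v)$. Its first coordinate is at most $1/3$, and its deficit is at least $1-e^{-2E}>E\ge\Delta$. So it is not in $\mathcal K$. Therefore the union point is in $\mathcal K$, and by (O1),
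$$\bigl(ve^{242E},\ (1-v)e^{cpE}\bigr)\in\mathcal K .\tag{4}$$

We may assume that $E\le12/c$. Given $u\in[12p,24p]$, define $v$ by $(1-v)e^{cpE}=1-u$. Then $u\le v\le u+cpE\le36p$ and $v\le ue^{cE}$. Now (4) gives $R(u)\le e^{(242+c)E}$. This proves (2).

**Step 3: $\Gamma\le E/5000$ for small $p$.** Put
$$D=\lceil10^4C_1\rceil,\qquad p_0=\eta^D/24,$$
and assume that $p\le p_0$.

Suppose that $0<t<1$, $\lambda>0$, and $(\lambda t,\lambda(1-t))\notin\mathcal K$. For $0<u<1$, put
$$u_1=tu,\qquad u_2=\frac{(1-t)u}{1-tu}.$$
Take any $r>\max(R(u_1),R(u_2))$, and apply (O3) to $(ru_1,1-u_1)$, followed by $(ru_2,1-u_2)$, with $a=ru/\lambda$. The split point is $(\lambda t,\lambda(1-t))$. So the union point $(a,1-u)$ belongs to $\mathcal K$, and we conclude that
$$R(u)\le\lambda^{-1}\max\bigl(R(u_1),R(u_2)\bigr).\tag{5}$$

By (O2), we can use (5) with $t=1/2$ and $\lambda\uparrow1$. For $u\le0.6$, both $u_1$ and $u_2$ then lie in $[u/2,\,5u/7]$. Repeated application extends (2) to all $u\in[12p,0.6]$.

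Now let $t\in[\eta,0.6]$, and again suppose that $(\lambda t,\lambda(1-t))\notin\mathcal K$. Here $u_1,u_2\in[\eta u,u]$. Applying (5) $D$ times gives
$$R(u)\le\lambda^{-D}e^{C_1E}\qquad(12p\,\eta^{-D}\le u\le0.6).$$
This range contains $(1/2,0.6]$, where $uR(u)\ge1/2$ by (O2). Letting $u\downarrow1/2$, we get $\lambda^D\le e^{C_1E}$. Hence
$$\lambda\le e^{E/10^4}<1+E/5000.$$

Consequently, for $\lambda=1+E/5000$, the point $(\lambda t,\lambda(1-t))$ belongs to $\mathcal K$ for every $t\in[\eta,0.6]$. Given $y\in[\eta,1/2]$, take $t=1-(1-y)/\lambda$, which lies in this range. We get $(y+\lambda-1,\ 1-y)\in\mathcal K$. Thus $\Gamma\le E/5000$.

Steps 1 and 3 give $0<E\le1001\Gamma<E$, a contradiction. Q.E.D.

### Proof of the Corollary.

The lower bound is the counting bound. For the upper bound, by compactness it suffices to consider sequences with $k/N\to p\in[0,p_0]$. Along such a sequence, $\log\binom Nk=Nh(p)+o(N)$.

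The bound in the Main Theorem increases with the number of faults, so it also covers the results with fewer than $k$ faults. If $p>0$, it gives $\limsup M(k,N)/N\le h(p)+\varepsilon$ for every $\varepsilon>0$. If $p=0$, apply it with an arbitrarily small positive parameter. Q.E.D.

### Proof of Theorems 1 and 2.

Since $Q_{\rm pool}(N)\ge Q(N)$, only the upper bound is needed.

The consistent distributions form a convex set. If $f$ is consistent, the derivative of the entropy at $\pi$ in the direction $f-\pi$ cannot be positive. Hence
$$f_j=0\text{ whenever }\pi_j=0,\qquad\sum_{\pi_j>0}f_j\log(1/\pi_j)\le S.\tag{6}$$

Fix $\varepsilon\in(0,p_0]$. For $j=1,\dots,n-1$ in turn, we find the faults of kind $j$ among the items in which no fault has yet been found. We use the Main Theorem with the parameter
$$p_j=\frac{\pi_j}{\pi_j+\dots+\pi_n}\le\frac{\pi_j}{\pi_j+\pi_n}\le1-\pi_n\le p_0 .$$
If $p_j=0$, we use the parameter $\varepsilon$ instead.

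Let $N_j$ be the number of items with outcome $j$. We have $p_j\prod_{i<j}(1-p_i)=\pi_j$ for $j<n$, and $\prod_{i<n}(1-p_i)=\pi_n$. So the total number of tests is at most
$$\sum_{\pi_j>0}N_j\log\frac1{\pi_j}+3n\varepsilon N+C'\Bigl(1+\sum_{\pi_j=0}N_j\Bigr),$$
where $C'$ depends only on $\pi$ and $\varepsilon$.

As $N\to\infty$, every limit point of the frequency vectors $(N_j/N)$ of consistent results is a consistent distribution. This is immediate for probabilistic knowledge. For DS knowledge, take $z_{ij}$ to be a subsequential limit of $|\{l\in H_i:r_l=j\}|/N$. Therefore (6) gives $\limsup Q_{\rm pool}(N)/N\le S+3n\varepsilon$, and $\varepsilon$ is arbitrary. Q.E.D.

### Proof of Theorem 3.

The answers determine all the items. So the expected sum of their entropies, each conditional on the preceding answers, equals $Nh(p)$. This gives the lower bound. Taking expectations in the Main Theorem gives strategies with $Nh(p)+o(N)$ expected tests.

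It remains to bound the pools. Remove from each pool the items that have already appeared in a negative test. Given the answers so far, the items that have not appeared in a negative test have a product distribution conditioned on an increasing event. By the inequality of Harris (1960), an increasing and a decreasing event are nonpositively correlated under a product distribution. So any $j$ of these items are all good with conditional probability at most $q^j$, where $q=1-p$.

A pool with more than $d$ items is thus negative with probability at most $q^{d+1}<1/2$. Its answer has entropy at most $h(q^{d+1})<1$. It follows that the expected number of such pools is $o(N)$.

Replace each such test by testing its items one at a time, until a fault appears or the pool is exhausted, and pass only the pooled answer to the strategy. Given the strategy's previous answers, a replacement costs at most $\sum_{j\ge0}q^j=1/p$ tests on average. The total extra cost is $o(N)$. Q.E.D.
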